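# An urn proof of the comparison formula for FastExpSketch

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the cost of building a data sketch with the FastExpSketch algorithm. Assuming ideal hashing, Lemiesz (2023) found the exact expected number of comparisons caused by a new stream element. His proof uses the distributions of order statistics and an integral evaluated with the gamma function.

We prove the same formula in the same model, for every sketch size and all positive weights, by following one ball in an urn. The proof starts from the pseudo-code and needs only the memoryless property of exponential variables. The same property gives the mean and variance of Lemiesz's estimator for set expressions, without a disjunctive normal form.

## 1 INTRODUCTION

### 1.1 Data sketches

Consider a stream of pairs $(i,\lambda_i)$, where $i$ is an identifier and $\lambda_i>0$ is its fixed weight. In the sketch of [5], each element offers a pseudorandom value to each of $m$ positions, and each position keeps the smallest offer. FastExpSketch [6] produces the offers of an element in increasing order and stops once they exceed every entry of the sketch.

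The main theorem of [6], Theorem 4.2, determines the resulting cost. For $i\ge2$, the $i$-th distinct element causes on average

$$
m\left(1-\prod_{k=1}^{m}\frac{k}{k+r_i}\right)
\qquad\text{comparisons, where}\qquad
r_i=\frac{\lambda_i}{\lambda_1+\dots+\lambda_{i-1}} .
$$

### 1.2 Previous analyses

The proof in [6] rests on Rényi's representation of exponential order statistics [9] and on the joint distribution of the sketch entries. Three lemmas give the density of the largest entry, the distribution function of each order statistic, and the sum of these functions. The resulting integral is expressed by gamma functions and then rewritten as a product. The later paper [7] uses this analysis without reproving it, and we know of no other published proof.

Several closely related arguments are known. Ertl [2] and Zhang et al. [10] also generate values in increasing order and stop early. For a variant that picks positions with replacement, Ertl merges the values of all elements into one sorted sequence and applies the coupon collector's problem. We borrow this merging idea. The link between exponential variables and weighted sampling without replacement is classical (see e.g. [1]).

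The product itself is also known. Kuba and Panholzer [4] study the number of white balls left in a weighted urn when the black ones run out, and obtain its moments from generating functions and beta integrals. Peterson [8] obtains the product as the probability that one exponential variable exceeds the maximum of several others. He writes the maximum as a sum of independent variables and takes its Laplace transform.

### 1.3 Our contribution

We give a shorter proof of the comparison formula (Section 3.1). The algorithm can be read directly as drawing balls from a weighted urn, and each factor $k/(k+r_i)$ is then a ratio of weights.

The shortest alternative we can assemble from the literature combines Peterson's calculation with linearity of expectation. That route uses memorylessness to prove Rényi's representation, deduces that the shuffled offers are independent exponentials, finds the distribution of the sketch, applies the representation again to its maximum, and takes a Laplace transform. Our proof goes from memorylessness to the product without any of these steps.

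We then derive the logarithmic bounds of [6] (Section 3.2) and reprove its result on set expressions (Section 4). The proof of the main theorem does not depend on these two sections.

## 2 FAST-EXP-SKETCH ALGORITHM

Algorithm 1 restates FastExpSketch. The original executes the last line only when a position holding the maximum was visited, which gives the same value of $MAX$.

**Algorithm 1** FastExpSketch [6]

```
Initially M[1] = ... = M[m] = MAX = ∞.
For each arriving element (i, λ_i):
1:  S ← 0;  P ← (1, ..., m)
2:  for k = 1, ..., m do
3:      S ← S − ln h(i||k) / ((m−k+1) λ_i)
4:      if S > MAX then break
5:      swap P[k] and P[t], with t uniform in {k, ..., m} (seeded by i)
6:      M[P[k]] ← min{ M[P[k]], S }
7:  MAX ← max{ M[1], ..., M[m] }
```

We use the ideal model of [6] throughout. The stream is fixed in advance. The hashes $h(i\|k)$ are uniform on $(0,1)$, and all hashes and all choices in line 5 are mutually independent. A repeated identifier reuses its random choices, so it leaves the sketch unchanged.

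Number the distinct elements $1,2,\dots,n$ in order of arrival and put $\Lambda_i=\lambda_1+\dots+\lambda_i$. As in [6], a *comparison* is an execution of line 6. Let $C_i$ be the number of comparisons at the first occurrence of element $i$. Clearly $C_1=m$.

Let $V_{\ell,j}$ be the value that element $\ell$ would offer to position $j$ if line 4 were removed. These values are almost surely distinct. Since $S$ increases, line 4 discards exactly the offers above $MAX$, and none of them could change the sketch. Hence, when element $i\ge 2$ arrives,

$$
\mathbf M_j=\min_{\ell<i}V_{\ell,j},\qquad
MAX_i=\max_j \mathbf M_j,\qquad
C_i=\bigl|\{j: V_{i,j}\le MAX_i\}\bigr| . \tag{1}
$$

We write $Exp(\mu)$ for the exponential distribution with rate $\mu$.

## 3 AVERAGE NUMBER OF COMPARISONS

### 3.1 The exact formula

**Theorem 3.1** (Lemiesz [6, Theorem 4.2]). *In the model of Section 2, for any $m\ge1$, any positive weights, $i\ge2$ and $r_i=\lambda_i/\Lambda_{i-1}$,*

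$$
\mathbb E[C_i]=m\left(1-\prod_{k=1}^{m}\frac{k}{k+r_i}\right). \tag{2}
$$

*Proof.* For each $\ell\le i$ and each position $j$, put a ball $(\ell,j)$ of weight $\lambda_\ell$ into an urn, and draw it at time $V_{\ell,j}$.

*Each draw picks a remaining ball with probability proportional to its weight.* By line 3, an element $\ell$ with $u_\ell\ge1$ balls left waits an $Exp(u_\ell\lambda_\ell)$ time for its next draw. Given the past, the remaining waiting times are independent and have these distributions after every draw: the element just drawn uses a fresh hash, and the others are memoryless (Lemma 3.2). By the same lemma, element $\ell$ comes next with probability proportional to $u_\ell\lambda_\ell$. Line 5 splits this probability equally among its $u_\ell$ balls, which proves the claim.

Call position $j$ *open* until some ball $(\ell,j)$ with $\ell<i$ is drawn. By (1), the last position closes at time $MAX_i$. So a ball of element $i$ causes no comparison exactly when it stays in the urn until all positions are closed.

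Fix a ball $b$ of element $i$. Suppose that it is still in the urn and that $k$ positions are open. The balls that would close a position weigh $k\Lambda_{i-1}$ in total, and $b$ weighs $\lambda_i$. Drawing any other ball changes neither weight. Thus, whatever happened earlier, one more position closes before $b$ is drawn with probability

$$
\frac{k\Lambda_{i-1}}{k\Lambda_{i-1}+\lambda_i}=\frac{k}{k+r_i}.
$$

This must happen for $k=m,m-1,\dots,1$ in turn, so $b$ causes no comparison with probability $\prod_{k=1}^m k/(k+r_i)$. Summing the complementary probability over the $m$ balls of element $i$ gives (2). $\square$

For completeness we prove the textbook form of memorylessness used above.

**Lemma 3.2.** *Let $Y_a\sim Exp(\mu_a)$ be finitely many independent variables and let $\mu=\sum_a\mu_a$. Then $Y_a$ is the smallest with probability $\mu_a/\mu$. Given this event, $Y_a$ and the differences $Y_c-Y_a$ for $c\neq a$ are independent, with $Y_a\sim Exp(\mu)$ and $Y_c-Y_a\sim Exp(\mu_c)$.*

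*Proof.* For $t,t_c\ge0$, the probability that $Y_a>t$ and $Y_c-Y_a>t_c$ for all $c\ne a$ is

$$
\int_t^\infty \mu_ae^{-\mu_ax}\prod_{c\ne a}e^{-\mu_c(x+t_c)}\,dx
=\frac{\mu_a}{\mu}\;e^{-\mu t}\prod_{c\ne a}e^{-\mu_ct_c}. \qquad\square
$$

### 3.2 Bounds for a whole stream

Let $C=C_1+\dots+C_n$, which is the total number of comparisons for a stream without repetitions. Let $H_m=\sum_{k=1}^m 1/k$. The first bound below is the expression obtained in [2] for the variant with replacement.

**Corollary 3.3.** *For any positive weights,*

$$
\mathbb E[C]\le mH_m\sum_{i=1}^n\frac{\lambda_i}{\Lambda_i}
\le mH_m\left(1+\ln\frac{\Lambda_n}{\lambda_1}\right). \tag{3}
$$

*Proof.* For $i\ge2$ and $r=r_i$, telescoping gives

$$
1-\prod_{k=1}^m\frac{k}{k+r}
=\sum_{k=1}^m\frac{r}{k+r}\prod_{t=1}^{k-1}\frac{t}{t+r}
\le\sum_{k=1}^m\frac{r}{k(1+r)}
=H_m\frac{\lambda_i}{\Lambda_i}.
$$

In the inequality, the terms with $k=1$ agree, and for $k\ge2$ the inner product contains the factor $1/(1+r)$. Together with (2) and $C_1=m\le mH_m$, this proves the first bound. The second follows from $\lambda_i/\Lambda_i\le\ln(\Lambda_i/\Lambda_{i-1})$ for $i\ge2$. $\square$

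This covers both logarithmic scenarios of [6, Section 4.3].

**Scenario 1.** For equal weights, $\lambda_i/\Lambda_i=1/i$, so $\mathbb E[C]\le mH_mH_n$.

**Scenario 2.** For $\lambda_i=i$, we have $\lambda_i/\Lambda_i=2/(i+1)$, so $\mathbb E[C]\le 2mH_mH_n$.

## 4 SET-THEORY OPERATIONS ON SKETCHES

### 4.1 The estimator

Let $\mathbb A_1,\dots,\mathbb A_d$ be finite sets with nonempty union $\Omega$, sketched with the same hashes and shuffles. Let $\mathbf A_{a,k}$ be entry $k$ of the sketch of $\mathbb A_a$. Write $|\cdot|_w$ for total weight and $[\![\cdot]\!]$ for the indicator of a condition.

Let $\mathbb X$ be built from these sets by unions, intersections, differences and complements in $\Omega$. Read as a Boolean formula $\varphi$, the same expression decides whether an element of $\Omega$ lies in $\mathbb X$ from its $d$ membership bits. Define

$$
m_k=\min_a\mathbf A_{a,k},\qquad
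m'=\sum_{k=1}^m\varphi\bigl([\![\mathbf A_{1,k}=m_k]\!],\dots,[\![\mathbf A_{d,k}=m_k]\!]\bigr),
$$

$$
\widehat X=\frac{m'}{m}\cdot\frac{m-1}{m_1+\dots+m_m}. \tag{4}
$$

This is estimator (36) of [6]. There, $\varphi$ is expanded into full disjunctive normal form and the positions are counted separately for each satisfying bit pattern. Formula (4) needs only $m$ evaluations of $\varphi$. The idea of testing an expression on a sampled element of the union is already present in [3]. The independence of a minimum and the element attaining it is used in a similar way in [5, 7].

### 4.2 Mean and variance

**Theorem 4.1** (Lemiesz [6, Section 5.3]). *In the model of Section 2, let $p=|\mathbb X|_w$ and $s=|\Omega|_w>0$. Then $\mathbb E[\widehat X]=p$ for $m\ge2$, and for $m\ge3$*

$$
\mathbb V\mathrm{ar}[\widehat X]=\frac{p^2+(m-1)ps}{m(m-2)}. \tag{5}
$$

*Proof.* Let $W_k\in\Omega$ be the element that offers $m_k$ to position $k$. As the offers are distinct, $\mathbf A_{a,k}=m_k$ holds exactly when $W_k\in\mathbb A_a$. Hence $m'=|\{k:W_k\in\mathbb X\}|$.

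By Lemmas 4.2 and 3.2, the variables $W_1,\dots,W_m,m_1,\dots,m_m$ are independent, with $\Pr[W_k=\ell]=\lambda_\ell/s$ and $m_k\sim Exp(s)$. So $m'\sim Bin(m,p/s)$ is independent of $G=m_1+\dots+m_m$, which has density $s^mx^{m-1}e^{-sx}/(m-1)!$. Therefore

$$
\mathbb E[m']=\frac{mp}{s},\qquad
\mathbb E[G^{-1}]=\frac{s}{m-1}\qquad(m\ge2),
$$

$$
\mathbb E[m'^2]=\frac{m(m-1)p^2}{s^2}+\frac{mp}{s},\qquad
\mathbb E[G^{-2}]=\frac{s^2}{(m-1)(m-2)}\qquad(m\ge3).
$$

Substituting into (4) gives $\mathbb E[\widehat X]=p$ and

$$
\mathbb E[\widehat X^2]=\frac{(m-1)^2p^2+(m-1)ps}{m(m-2)}.
$$

Subtracting $p^2$ gives (5). $\square$

The remaining lemma is a form of Rényi's representation [9].

**Lemma 4.2.** *The offers $V_{\ell,j}$ are independent, and $V_{\ell,j}\sim Exp(\lambda_\ell)$.*

*Proof.* Form the urn from the proof of Theorem 3.1 with the balls of all elements. Given the past, the next ball is chosen in proportion to its weight. By Lemma 3.2, the time until this draw is independent of the choice and is exponential, with rate equal to the weight left in the urn.

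Now instead give each ball $(\ell,j)$ an independent $Exp(\lambda_\ell)$ drawing time. Repeated use of Lemma 3.2 yields the same rule for the next ball and the next waiting time. The sequence of balls and waiting times determines the array of drawing times, so the two arrays have the same distribution. $\square$

## 5 CONCLUSIONS

Both theorems are due to Lemiesz [6]. We have simplified their proofs under the same ideal hashing assumption.

**Contribution 1:** The comparison formula follows from tracking one ball in a weighted urn. No distribution has to be computed for an order statistic, a sketch entry or the maximum of the sketch.

**Contribution 2:** The same lemma gives the exact mean and variance of the estimator for an arbitrary set expression. Neither the proof nor the evaluation of the estimator requires a normal form.
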